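\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bPhi}{\bar\Phi}

\begin{document}

\title{\bf Halfspace Depth of Randomly Warped Periodic Processes: A Sharp Threshold for Non-degeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tukey's halfspace depth vanishes almost surely for every infinite-dimensional Gaussian process, so it is usually restricted or regularized before it is applied to functional data. We show that phase variability can remove this degeneracy. Our model is a periodic process with i.i.d.\ symmetric, continuous and unbounded Fourier scores, whose eigenvalues $\lambda_k$ decrease no faster than a stretched exponential. The process is composed with an independent analytic random time warping, under a regularity condition on the distribution of the warping speed. We prove that the unregularized halfspace depth is almost surely positive if and only if $\sum_k\lambda_k/\lambda_{\lfloor k/a\rfloor}<\infty$ for every $a>1$. The transition occurs at $\lambda_k=\exp(-\beta\log^2k)$. When the amplitude of a typical curve is scaled down, its depth converges to an explicit function of its unobserved warping. Suppose further that the depth is non-degenerate, the scores are Gaussian and $\log(\lambda_{k-1}/\lambda_k)=O(k^{-1/2})$. Then the depth ranks curves without ties. At almost every curve, a simple estimator is root-$n$ consistent and asymptotically normal, although the ordinary sample depth is zero.
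\end{abstract}

\section{Introduction}

A statistical depth orders the points of a sample space from the center outward. The classical example is the halfspace depth \citep{tukey}, the smallest probability of a closed halfspace containing the point. It is affine invariant, has convex central regions and needs no tuning. Its definition carries over directly to a random function $X$ in $\mathcal F=\mathbb L^2([0,1])$:
\begin{equation}\label{eq:depth}
D(f)=\inf_{g\in\mathcal F,\ g\ne0}\PP\big[\ip Xg\ge\ip fg\big].
\end{equation}

Two obstacles have kept \eqref{eq:depth} out of functional data analysis. For standard models $D(X)=0$ almost surely. Moreover, the sample depth can vanish even at the exceptional points where the population depth is positive.

\citet{zhao} proposed to let the generative model determine the depth. They showed that \eqref{eq:depth} degenerates for Gaussian processes because the paths have infinite norm in the reproducing kernel Hilbert space (RKHS) of the covariance. They concluded that the directions $g$ must be confined to a finite-dimensional set. For infinite-dimensional data they instead damped the RKHS norm with summable weights chosen by the user. They treated phase variability separately, through depths based on registered warping functions.

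In this paper we show that these three subjects are connected. When the generative model includes a random time warping, the warping itself supplies the weights of a modified RKHS norm, and this norm bounds the halfspace depth from below. We study $X=W\circ\Gamma$, where $W$ is a periodic process with i.i.d.\ symmetric scores and at most stretched-exponential eigenvalue decay, and $\Gamma$ is an analytic random warping. The precise conditions are Assumptions~\ref{as:amp} and~\ref{as:phase}. Our results are as follows.
\begin{enumerate}
\item The depth \eqref{eq:depth} is almost surely positive if and only if the eigenvalues pass an explicit summability test. Eigenvalues $\exp(-\log^sk)$ pass it exactly when $s>2$, so infinitely differentiable paths are not enough.
\item For a typical curve $f=w\circ\gamma$, we compute $\lim_{s\downarrow0}D(sf)$. The limit depends on the curve only through $\gamma$, and it does not depend on the score distribution. Thus the halfspace depth measures phase without any registration.
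\item In the non-degenerate Gaussian case, under a further condition on consecutive eigenvalues (Assumption~\ref{as:est}), we give an estimator such that, for almost every curve,
\[
\sqrt n\,\big(\hat D_n(f)-D(f)\big)\ \xrightarrow{d}\ \mathcal N\big(0,\ D(f)(\tfrac12-D(f))\big).
\]
The target is the infimum over all directions in $\mathcal F$, and the covariance has infinite rank.
\end{enumerate}

\subsection{Related work on functional halfspace depth}

\citet{dutta} proved degeneracy for sequences with independent coordinates, and \citet{cc} extended it to mixing sequences and Gaussian processes. For independent symmetric coordinates, \citet{kz13} identified the points of positive depth under mild conditions and proved that the sample depth is inconsistent there; see also \citet{mp}. The usual remedies change the definition. The random Tukey depth \citep{can} uses finitely many directions, and the regularized halfspace depth \citep{yeon} restricts the directions through an RKHS norm. For the half-region depth, \citet{kz15} restore positivity by smoothing the data. In finite dimension, the limit theory of the sample halfspace depth is due to \citet{masse}.

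The closest abstract result concerns the kernel of a measure. For a symmetric law, this is the set of $f$ such that $D(sf)>0$ for some $s>0$. \citet{ks} proved that the kernel has full measure exactly when the linear functionals form a nuclear space under convergence in probability; see also \citet{tt}. That criterion does not address the values of the depth or their estimation, and we do not use it. Our summability test is related to the trace condition for paths to lie in a given RKHS \citep{lb}.

Generative models with amplitude and phase components are developed in \citet{tucker}, and depth methods for such data in \citet{harris} and \citet{agl}. \citet{cm} recover a deformation of a stationary process from its high frequencies, and the same information drives our results. To our knowledge, neither the threshold nor a root-$n$ limit theorem for a non-degenerate depth \eqref{eq:depth} in an infinite-dimensional model has been obtained before.

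\medskip
Section~\ref{sec:model} introduces the model and states the threshold. Section~\ref{sec:est} treats estimation, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:sum} lists limitations and open questions. The proofs are in the appendices.

\section{Halfspace Depth under Phase Variability}\label{sec:model}

\subsection{The generative model}

We extend functions in $\mathcal F$ with period one and write $\|\cdot\|$ for the $\mathbb L^2$ norm. Let $\phi_0=1$, and let $\phi_k(t)=\sqrt2\cos2\pi kt$ and $\phi_{-k}(t)=\sqrt2\sin2\pi kt$ for $k\ge1$. The model is
\begin{equation}\label{eq:model}
X=W\circ\Gamma,\qquad W=\sum_{k\in\mathbb Z}\lambda_{|k|}^{1/2}Z_k\phi_k,
\end{equation}
where the warping $\Gamma$ is independent of the amplitude process $W$.

\begin{assumption}\label{as:amp}
The scores $Z_k$ are i.i.d.\ and symmetric, with unit variance, no atoms and unbounded support. The eigenvalues $\lambda_0\ge\lambda_1\ge\cdots>0$ are summable, and $\log(1/\lambda_k)=O(k^\kappa)$ for some $\kappa\in(0,1)$.
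\end{assumption}

For $B>1$, let $\mathcal W(B)$ be the set of maps $\gamma:\mathbb R\to\mathbb R$ with $\gamma(0)=0$, $\gamma(t+1)=\gamma(t)+1$ and $\dot\gamma\ge1/B$, such that $\gamma(t)-t$ extends to a holomorphic function bounded by $B$ on the strip $|\operatorname{Im}z|<1/B$. Each such map restricts to a warping function of $[0,1]$.

\begin{assumption}\label{as:phase}
The warping $\Gamma$ takes values in $\mathcal W(B)$ for some $B$. For each $t$, the speed $\dot\Gamma(t)$ has a density that is continuous and positive on an open interval $J_t$. Almost surely, $\dot\Gamma(t)\in J_t$ for all $t$.
\end{assumption}

From now on, $D$ is the depth \eqref{eq:depth} under \eqref{eq:model}. We call it \emph{non-degenerate} if $D(f)>0$ for almost every curve $f$ drawn from the model. We write $f=w\circ\gamma$ for the curve whose depth is evaluated, and keep $(W,\Gamma)$ for the independent draw inside the probability.

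\subsection{Modified RKHS norms}

For $a>0$, define
\begin{equation}\label{eq:norm}
\|u\|_{(a)}^2=\sum_{k\in\mathbb Z}\frac{\ip u{\phi_k}^2}{\lambda_{\lfloor|k|/a\rfloor}}.
\end{equation}
The case $a=1$ is the RKHS norm of $W$. For general $a$, it is roughly the RKHS norm of $W$ run at speed $a$. In the language of \citet{zhao}, it is the modified RKHS norm with squared weights $\lambda_k/\lambda_{\lfloor k/a\rfloor}$.

\begin{definition}{\bf (Critical speed ratio and phase depth):}
The critical speed ratio is
\[
\rho=\inf\Big\{a>0:\ \sum_{k\ge0}\frac{\lambda_k}{\lambda_{\lfloor k/a\rfloor}}<\infty\Big\}\in[1,\infty],
\]
where $\inf\emptyset=\infty$. The phase depth of $\gamma\in\mathcal W(B)$ is
\[
v(\gamma)=\frac12\min_{t\in[0,1]}\PP\big[\dot\Gamma(t)>\rho\,\dot\gamma(t)\big],
\]
with $v(\gamma)=0$ if $\rho=\infty$.
\end{definition}

The series is nonincreasing in $a$, so it converges for $a>\rho$ and diverges for $a<\rho$. The probability is continuous in $t$ because $\dot\Gamma(t)$ has no atoms, so the minimum is attained.

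\subsection{The threshold for non-degeneracy}

Our first result is proved in Appendix~\ref{app:thm1}.

\begin{theorem}\label{thm:threshold}
Let Assumptions~\ref{as:amp} and~\ref{as:phase} hold. For every $\gamma\in\mathcal W(B)$ and almost every realization $w$ of $W$, the curve $f=w\circ\gamma$ satisfies
\begin{equation}\label{eq:limit}
D(f)\le\lim_{s\downarrow0}D(sf)=v(\gamma),\qquad\text{and}\qquad D(f)>0\iff v(\gamma)>0.
\end{equation}
The depth is non-degenerate if and only if $\rho=1$. If $\rho=\infty$, it is zero almost surely.
\end{theorem}

The mechanism is local. Near a time $t$, the curve $f$ belongs to the RKHS of $W\circ\Gamma$ given $\Gamma$ when $\dot\Gamma(t)>\rho\dot\gamma(t)$, and it does not when $\dot\Gamma(t)<\rho\dot\gamma(t)$. No warping is faster than $\gamma$ everywhere, since both speeds integrate to one. However, $f$ splits into finitely many pieces, and each piece lies in the RKHS of a positive fraction of the warpings. A direction that separates $f$ from the data has to separate one of these pieces.

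\medskip\noindent{\bf Remark 1:} Let $K$ be the covariance of $X$, which has infinite rank. Chebyshev's inequality gives $D(f)\le\|f\|_{\mathbb H_K}^{-2}$, as in \citet{kz13}. Hence, when $\rho=1$, the paths lie almost surely in the RKHS of their own covariance. The unmodified RKHS norm then also defines a non-trivial norm-based depth in the sense of \citet{zhao}.

\medskip\noindent{\bf Remark 2:} Equivalent laws have the same points of positive depth, because a sequence of halfspaces has vanishing probability under one law exactly when it does under the other. For Gaussian scores, the Cameron--Martin theorem therefore extends the criterion $\rho=1$ to $(f_c+W)\circ\Gamma$, for any template $f_c$ with $\|f_c\|_{(1)}<\infty$. This covers all real-analytic periodic templates.

\section{Estimation and Asymptotic Normality}\label{sec:est}

Let $X_1,\dots,X_n$ be fully observed independent curves from \eqref{eq:model}. The model gives no mass to finite-dimensional subspaces. Hence, for fixed $f\ne0$, there is almost surely a direction $g$ that is orthogonal to every $X_i$ and has $\ip fg=1$. The sample version of \eqref{eq:depth} is therefore zero at every sample size. We show that the population depth can still be estimated at the parametric rate.

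\begin{assumption}\label{as:est}
The scores are standard normal, $\rho=1$, and $\log(\lambda_{k-1}/\lambda_k)=O(k^{-1/2})$.
\end{assumption}

\subsection{Approximation by multivariate depths}

Let $\mathcal G_d$ be the span of $\{\phi_k:|k|\le d\}$, and let $D_d(f)\ge D(f)$ be the infimum in \eqref{eq:depth} over nonzero $g\in\mathcal G_d$. The next result is proved in Appendix~\ref{app:thm2}.

\begin{theorem}\label{thm:approx}
Under Assumptions~\ref{as:amp}--\ref{as:est}, almost every curve $f=w\circ\gamma$ satisfies
\begin{equation}\label{eq:strict}
0<D(f)<v(\gamma),
\end{equation}
and $D_d(f)-D(f)=O(d^{-r})$ as $d\to\infty$, for every $r>0$. Moreover, the distribution of $D(X)$ has no atoms, so independent curves are almost surely ranked without ties.
\end{theorem}

The strict upper bound in \eqref{eq:strict} is the key point. Directions of arbitrarily high frequency can reach the level $v(\gamma)$, and the gap prevents minimizing directions from escaping to high frequencies. This way of recovering compactness is familiar from \citet{bn}.

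\subsection{Depth estimation procedure and algorithm}

The estimator uses the symmetry of the model. It requires no registration, and no knowledge of the eigenvalues or of the law of $\Gamma$.

\medskip\noindent\textbf{Algorithm I.} (Input: curves $X_1,\dots,X_n$, a curve $f$, and an exponent $\nu\in(0,1/7)$.)
\begin{enumerate}
\item Set $d_n=\lfloor n^\nu\rfloor$.
\item Compute the vectors $x_i=(\ip{X_i}{\phi_k})_{|k|\le d_n}$ and $x=(\ip f{\phi_k})_{|k|\le d_n}$.
\item Return $\hat D_n(f)$, the sample halfspace depth of $x$ among the $2n$ points $\pm x_1,\dots,\pm x_n$.
\end{enumerate}

The proof of the following theorem is in Appendix~\ref{app:thm3}.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:amp}--\ref{as:est} hold and let $0<\nu<1/7$. For almost every curve $f$, there is a Borel set $E^*\subset\mathcal F$ with $\PP[X\in E^*]=2D(f)$ such that
\[
\hat D_n(f)=\frac1{2n}\sum_{i=1}^n1\{X_i\in E^*\}+o_P(n^{-1/2}).
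\]
In particular, $\sqrt n\,(\hat D_n(f)-D(f))$ converges in distribution to $\mathcal N\big(0,\,D(f)(\frac12-D(f))\big)$.
\end{theorem}

\noindent{\bf Remark 3:} The limit does not depend on $\nu$, and its variance is a function of the depth alone. Replacing $D(f)$ by $\hat D_n(f)$ in the variance gives asymptotically exact confidence intervals.

\section{Illustrations}\label{sec:ex}

\noindent\textbf{Example 1.} The critical ratio is easily computed for common spectra.
\begin{center}
\begin{tabular}{|l|c|l|}
\hline
Eigenvalues $\lambda_k$ & $\rho$ & Depth of a random curve\\
\hline
$(k+1)^{-\beta}$, $\beta>1$ & $\infty$ & zero almost surely\\
$\exp(-\log^s(k+1))$, $1<s<2$ & $\infty$ & zero almost surely\\
$\exp(-\beta\log^2(k+1))$, $\beta>0$ & $e^{1/(2\beta)}$ & zero with positive probability\\
$\exp(-\log^s(k+1))$, $s>2$ & $1$ & positive almost surely\\
$\exp(-k^\kappa)$, $0<\kappa<1$ & $1$ & positive almost surely\\
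\hline
\end{tabular}
\end{center}
In the third row, $\lambda_k/\lambda_{\lfloor k/a\rfloor}$ has order $k^{-2\beta\log a}$. With Gaussian scores, Assumption~\ref{as:est} holds in the fourth row, and in the fifth row when $\kappa\le1/2$.

\medskip\noindent\textbf{Example 2.} Let $\dot\Gamma(t)=1+\theta_1\cos2\pi t+\theta_2\sin2\pi t$, where $\theta$ is uniform on the open disc of radius $r<1$ centered at the origin. Assumption~\ref{as:phase} holds with $J_t=(1-r,1+r)$. A typical curve with parameter $\theta$ has positive depth exactly when $\rho(1+|\theta|)<1+r$. Therefore
\[
\PP[D(X)>0]=\frac1{r^2}\Big(\frac{1+r}\rho-1\Big)_+^2 .
\]
In the third row of the table, this probability takes every value in $[0,1)$ as $\beta$ varies. When $\rho=1$, it equals one for every $r>0$, so an arbitrarily small amount of phase variability suffices. In that case $2v(\gamma)$ is exactly the bivariate halfspace depth of the unobserved parameter $\theta$.

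\section{Summary and Future Work}\label{sec:sum}

For model \eqref{eq:model} under Assumptions~\ref{as:amp} and~\ref{as:phase}, we have determined when the halfspace depth is non-degenerate and how it depends on phase. Under Assumption~\ref{as:est}, it can also be estimated at the same rate as a multivariate depth.

The limit theorem is pointwise in the curve, and it uses fully observed data with a known center of symmetry. We have not treated uniform convergence, measurement error or the cost of computing the multivariate depth in Algorithm~I. Our localization uses compactly supported cutoff functions, which is why exponentially decaying eigenvalues are excluded. We also do not know whether \eqref{eq:strict} holds for $\lambda_k=\exp(-k^\kappa)$ with $\kappa>1/2$.

\appendix

\section{Time warping and the modified norms}\label{app:warp}

The constants $C,c>0$ may change from line to line, but never depend on the realization of $\Gamma$. Write $e_k(t)=e^{2\pi\mathrm ikt}$ and $\hat u(k)=\int_0^1u\,e_{-k}$. Then $\|u\|_{(a)}^2=\sum_k|\hat u(k)|^2/\lambda_{\lfloor|k|/a\rfloor}$, which also defines the norm for complex $u$. Real-analytic periodic functions have finite norm for every $a$. Put
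\[
\|h\|_\Gamma=\|h\circ\Gamma^{-1}\|_{(1)},\qquad
\sigma_\Gamma(g)=\sup_{\|h\|_\Gamma\le1}\ip hg=\Big(\sum_k\lambda_{|k|}\ip{\phi_k\circ\Gamma}g^2\Big)^{1/2}.
\]
Given $\Gamma$, the variable $\ip Xg$ is a linear combination of the scores with standard deviation $\sigma_\Gamma(g)$, and this is positive for $g\ne0$.

Let $\varphi\in\mathcal W(B)$. By Cauchy's estimates, $\operatorname{Re}\dot\varphi\ge1/(2B)$ on a strip of fixed width, and $\varphi$ is injective there. Hence inverses and compositions of two members of $\mathcal W(B)$ lie in $\mathcal W(B')$, where $B'$ depends only on $B$. Cauchy's estimates also give $|\varphi^{(j)}(t)|\le\dot\varphi(t)R^{j-1}j!$ for $j\ge1$, with $R=R(B)$. The partial Bell polynomials evaluated at $(1!,2!,\dots)$ equal $\binom{n-1}{i-1}n!/i!$. So Fa\`a di Bruno's formula gives
\begin{equation}\label{eq:faa}
(u\circ\varphi)^{(n)}=\sum_{i=1}^nc_{n,i}\cdot(u^{(i)}\circ\varphi),\qquad
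|c_{n,i}(t)|\le\binom ni\frac{n!}{i!}\,\dot\varphi(t)^iR^{n-i}.
\end{equation}

Fix $\mu\in(\kappa,1)$. We call a smooth periodic function $\chi$ \emph{Gevrey with constant $L$} if $|\chi^{(j)}|\le L^{j+1}(j!)^{1/\mu}$ for all $j\ge0$. Gevrey functions form an algebra that is closed under differentiation and contains the real-analytic periodic functions. Every finite open cover of the circle has a Gevrey partition of unity \citep[Chapter~1]{rodino}. By \eqref{eq:faa},
\[
|(\chi\circ\varphi)^{(n)}|\le L(L\dot\varphi+R)^n(n!)^{1/\mu},
\]
so $\chi\circ\varphi$ is Gevrey with a constant that depends only on $L$ and $B$.

\begin{lemma}\label{lem:speed}
Let $\chi$ be Gevrey with constant $L$. Let $\varphi\in\mathcal W(B)$ satisfy $\dot\varphi\le b$ on $\operatorname{supp}\chi$, and let $b'>b$ and $a>0$. Then, for all $u$,
\[
\|\chi\cdot(u\circ\varphi)\|_{(ab')}\le C\|u\|_{(a)},
\]
where $C$ depends only on $L,B,a,b,b',\mu$ and the eigenvalues.
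\end{lemma}

\begin{proof}
We first use the method of non-stationary phase to show that
\begin{equation}\label{eq:phase}
\Big|\int_0^1\chi(t)\,e^{2\pi\mathrm i(k\varphi(t)-lt)}\,dt\Big|\le Ce^{-c|l|^\mu}\qquad\text{if }|l|>b'|k|.
\end{equation}
On $\operatorname{supp}\chi$ we have $1-(k/l)\dot\varphi\ge1-b/b'$. Thus $\vartheta=1/(1-(k/l)\dot\varphi)$ is holomorphic and uniformly bounded within a fixed complex distance of $\operatorname{supp}\chi$. Let $\Lambda y=(\vartheta y)'$. After $n$ integrations by parts, the integral is at most $(2\pi|l|)^{-n}\sup|\Lambda^n\chi|$.

For a fixed $A$ and all $j\le n$, the $j$th derivatives of $\vartheta$ and of $(n!)^{1-1/\mu}\chi$ are bounded on $\operatorname{supp}\chi$ by $A^{j+1}j!$. This is the $j$th derivative of $A/(1-Az)$ at zero. Leibniz's rule has nonnegative coefficients, so we may replace both functions by $A/(1-Az)$ and evaluate at zero. We obtain
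\[
|\Lambda^n\chi|\le(n!)^{1/\mu-1}A^{2n+1}2^nn!\le A\,(2A^2n^{1/\mu})^n.
\]
The choice $n=\lfloor(\pi|l|/(eA^2))^\mu\rfloor$ proves \eqref{eq:phase}.

For real $N>0$, let $Q_N$ be the projection onto the frequencies $|l|\ge N$. Split $u$ into $Q_{N/b'}u$ and the remainder. For the first part, use that $u\mapsto\chi\cdot(u\circ\varphi)$ is bounded on $\mathbb L^2$. For the remainder, sum the squares of \eqref{eq:phase} over $|k|<N/b'$ and $|l|\ge N$. This gives
\begin{equation}\label{eq:tail}
\|Q_N(\chi\cdot(u\circ\varphi))\|^2\le C\|Q_{N/b'}u\|^2+Ce^{-cN^\mu}\|u\|^2 .
\end{equation}
With $\Delta_j=1/\lambda_j-1/\lambda_{j-1}\ge0$, we have
\[
\|u\|_{(a)}^2=\|u\|^2/\lambda_0+\sum_{j\ge1}\Delta_j\|Q_{aj}u\|^2 .
\]
Apply \eqref{eq:tail} with $N=ab'j$, multiply by $\Delta_j$ and sum. The series $\sum_j\Delta_je^{-c(ab'j)^\mu}$ converges because $\mu>\kappa$, and the lemma follows.
\end{proof}

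From now on, fix $\gamma\in\mathcal W(B)$ and put $\Theta=\Gamma\circ\gamma^{-1}$. Since $\dot\Theta(\gamma(t))=\dot\Gamma(t)/\dot\gamma(t)$,
\begin{equation}\label{eq:v}
2v(\gamma)=\min_t\PP[\dot\Theta(t)>\rho].
\end{equation}
Let $t_0$ attain this minimum.

\begin{lemma}\label{lem:pieces}
Let $0<p<2v(\gamma)$. There are $a>\rho$, Gevrey functions $\chi_1,\dots,\chi_J$ with sum one, and events $A_1,\dots,A_J$ determined by $\Gamma$, each of probability greater than $p$, with the following property. For every Gevrey $\chi$ supported in $\operatorname{supp}\chi_j$,
\begin{equation}\label{eq:pieces}
\|(\chi u)\circ\gamma\|_\Gamma\le C_\chi\|u\|_{(a)}\quad\text{for all $u$, on the event }A_j.
\end{equation}
Consequently, for all $g\in\mathcal F$ and all $u$ with $\|u\|_{(a)}<\infty$,
\begin{equation}\label{eq:dom}
\PP\big[\,|\ip{u\circ\gamma}g|\le C\|u\|_{(a)}\,\sigma_\Gamma(g)\,\big]>p.
\end{equation}
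\end{lemma}

\begin{proof}
By \eqref{eq:v} and the continuity of $\dot\Theta$, each $t$ has an open arc $I_t\ni t$ and a number $b_t>\rho$ such that $\PP[\dot\Theta\ge b_t\text{ on }I_t]>p$. Choose a finite subcover $I_1,\dots,I_J$ and a subordinate Gevrey partition of unity. Let $b$ be the smallest of the corresponding $b_t$, let $A_j=\{\dot\Theta\ge b\text{ on }I_j\}$, and take $a\in(\rho,b)$.

The left side of \eqref{eq:pieces} equals $\|(\chi\circ\Theta^{-1})\cdot(u\circ\Theta^{-1})\|_{(1)}$. On $A_j$, the derivative of $\Theta^{-1}$ is at most $1/b<1/a$ on the support of $\chi\circ\Theta^{-1}$. Lemma~\ref{lem:speed} with $b'=1/a$ gives \eqref{eq:pieces}.

For \eqref{eq:dom}, choose $j$ with $|\ip{u\circ\gamma}g|\le J|\ip{(\chi_ju)\circ\gamma}g|$ and apply \eqref{eq:pieces} on $A_j$.
\end{proof}

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:thm1}

\noindent\textbf{Step 1: linear combinations of the scores.}
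For $x>0$, let $q(x)$ be the infimum of $\PP[\sum_kc_kZ_k\ge x]$ over unit vectors $(c_k)\in\ell^2$. We claim that
\begin{equation}\label{eq:q}
q(x)>0\ \text{ for all }x>0,\qquad\lim_{x\downarrow0}q(x)=1/2 .
\end{equation}
Consider any sequence of unit vectors. Since the scores are i.i.d.\ and symmetric, we may take each vector to be nonnegative and nonincreasing, indexed by $\mathbb N$. A subsequence converges coordinatewise to some $(c_k)$. By Lindeberg's theorem, applied to the small coefficients, the corresponding sums converge in law to
\[
\sum_kc_kZ_k+\Big(1-\sum_kc_k^2\Big)^{1/2}N,
\]
where $N$ is an independent standard normal variable. This limit is symmetric, has no atoms and has unbounded support. Both claims follow.

\medskip\noindent\textbf{Step 2: the lower bound.}
Suppose $v(\gamma)>0$ and let $0<p<2v(\gamma)$. The number $a$ in Lemma~\ref{lem:pieces} exceeds $\rho$. Hence $\EE\|W\|_{(a)}^2<\infty$, and $\|w\|_{(a)}<\infty$ for almost every $w$. Conditioning on $\Gamma$ and using \eqref{eq:dom}, we get
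\[
D(sf)\ge p\;q\big(Cs\|w\|_{(a)}\big)\qquad\text{for all }s>0.
\]
By \eqref{eq:q}, $D(f)>0$ and $\liminf_{s\downarrow0}D(sf)\ge p/2$. Now let $p\uparrow2v(\gamma)$ along a sequence.

\medskip\noindent\textbf{Step 3: local roughness.}
Let $a<\rho$, and let $\chi\ge0$ be a nonzero Gevrey function. We claim that $\|\chi W\|_{(a)}=\infty$ almost surely. The coefficients $\hat W(k)$ are uncorrelated, so $\EE|\widehat{\chi W}(k)|^2\ge\hat\chi(0)^2\lambda_{|k|}$. Hence the covariance matrix $\Sigma_n$ of
\[
V_n=\big(\lambda_{\lfloor|k|/a\rfloor}^{-1/2}\ip{\chi W}{\phi_k}\big)_{|k|\le n}
\]
has trace tending to infinity. Let $G_n$ be an independent standard normal vector. Then
\[
\EE\exp(-G_n^\top\Sigma_nG_n)\le(1+2\operatorname{tr}\Sigma_n)^{-1/2}\to0 .
\]
Given $G_n$, the variable $G_n^\top V_n$ is a linear combination of the scores with variance $G_n^\top\Sigma_nG_n$. By \eqref{eq:q}, $|G_n^\top V_n|\to\infty$ in probability. This variable has the law of $|V_n|\,|N|$. So the increasing sequence $|V_n|$ diverges almost surely, which is the claim.

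\medskip\noindent\textbf{Step 4: the upper bound.}
Since $\dot\Theta(t_0)$ has no atoms, $\PP[\dot\Theta(t_0)<\rho]=1-2v(\gamma)$. Given $\eta>0$, there are therefore $b\in(0,\rho)$ and an open arc $I\ni t_0$ such that the event $A=\{\dot\Theta\le b\text{ on }I\}$ has $\PP(A^c)\le2v(\gamma)+\eta$. Take $a\in(b,\rho)$ and a nonzero Gevrey function $\chi\ge0$ supported in $I$.

By Step 3, $\|\chi w\|_{(a)}=\infty$ for almost every $w$. For such $w$, there are trigonometric polynomials $u_n$ with $\ip{\chi w}{u_n}\to\infty$ and $|\ip u{u_n}|\le\|u\|_{(a)}$ for all $u$. Define $g_n\in\mathcal F$ by
\[
\ip h{g_n}=\ip{\chi\cdot(h\circ\gamma^{-1})}{u_n},\qquad h\in\mathcal F.
\]
Then $\ip f{g_n}\to\infty$. On $A$, Lemma~\ref{lem:speed} gives
\[
|\ip{u\circ\Gamma}{g_n}|\le\|\chi\cdot(u\circ\Theta)\|_{(a)}\le C\|u\|_{(1)},
\]
that is, $\sigma_\Gamma(g_n)\le C$. We use Chebyshev's inequality on $A$ and symmetry on $A^c$. For every $s>0$,
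\[
D(sf)\le\limsup_n\PP\big[\ip X{g_n}\ge s\ip f{g_n}\big]\le\tfrac12\PP(A^c)\le v(\gamma)+\eta/2 .
\]
Letting $\eta\downarrow0$ along a sequence completes the proof of \eqref{eq:limit}.

\medskip\noindent\textbf{Step 5: the threshold.}
Let $\rho=1$. Almost every $\gamma$ has $\dot\gamma(t)\in J_t$ for all $t$. Each probability in the definition of $v(\gamma)$ is then positive, and the minimum is attained, so $v(\gamma)>0$. If $1<\rho<\infty$, then $\rho\dot\gamma(0)>\sup J_0$ with positive probability, and $v(\gamma)=0$ on this event. If $\rho=\infty$, then $v\equiv0$. The function $D$ is upper semicontinuous, hence measurable, and Fubini's theorem finishes the proof. \qed

\section{A common smoothing operator}\label{app:smooth}

We need a low-pass filter that contracts all the norms $\|\cdot\|_\Gamma$ at once.

\begin{lemma}\label{lem:smooth}
Let Assumptions~\ref{as:amp}--\ref{as:est} hold and let $m\ge2$ be an integer. For each $d\ge1$ there is a self-adjoint Fourier multiplier $S_d:\mathcal F\to\mathcal G_d$ such that, for every $\Gamma\in\mathcal W(B)$, every $g\in\mathcal F$ and every smooth periodic $h$,
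\[
\sigma_\Gamma(S_dg)\le\sigma_\Gamma(g),\qquad
\|h-S_dh\|_\Gamma\le C_m\,d^{2-2m}\big(\|h\|_\Gamma+\|h^{(2m)}\|_\Gamma\big).
\]
\end{lemma}

\begin{proof}
We begin with an inequality of G\aa rding type for the inner product of $\|\cdot\|_\Gamma$. For real-analytic periodic $h$,
\begin{equation}\label{eq:garding}
\ip{(-1)^mh^{(2m)}}h_\Gamma\ge-C\|h\|_\Gamma^2 .
\end{equation}
Write $h=u\circ\Gamma$ and $b=\dot\Gamma\circ\Gamma^{-1}\ge1/B$. Then $(-1)^mh^{(2m)}=(\mathcal Au)\circ\Gamma$, where $\mathcal A=(-1)^m(b\,\partial)^{2m}$. The coefficients of $\mathcal A$ are holomorphic and uniformly bounded on a fixed strip. With $[k]=1+|k|$, its Fourier matrix therefore satisfies $|\mathcal A_{kl}|\le Ce^{-c|k-l|}[l]^{2m}$.

Put $\psi_k=-\frac12\log\lambda_{|k|}$. Assumption~\ref{as:est} gives $|\psi_k-\psi_l|\le C\big|[k]^{1/2}-[l]^{1/2}\big|$, and hence
\[
|e^{\psi_k-\psi_l}-1|\le C|k-l|\,[l]^{-1/2}e^{C|k-l|^{1/2}} .
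\]
Define $z$ by $\hat z(k)=e^{\psi_k}\hat u(k)$, so that $\|z\|=\|h\|_\Gamma$. The left side of \eqref{eq:garding} is
\[
\ip{\mathcal Az}z+\sum_{k,l}\mathcal A_{kl}\,(e^{\psi_k-\psi_l}-1)\,\hat z(l)\overline{\hat z(k)} .
\]
By $[l]\le[k][k-l]$ and Young's convolution inequality, the double sum is at most $C\sum_k[k]^{2m-1/2}|\hat z(k)|^2$ in absolute value. Integration by parts writes $\ip{\mathcal Az}z$ as $\int b^{2m}(z^{(m)})^2$ plus integrals of products $z^{(i)}z^{(j)}$, with $i\le m$, $j\le m-1$ and bounded coefficients. The left side of \eqref{eq:garding} is thus at least
\[
\sum_k\big(c[k]^{2m}-C[k]^{2m-1/2}\big)|\hat z(k)|^2\ge-C\|z\|^2 .
\]
This proves \eqref{eq:garding}.

Let $T_\tau$ be the Fourier multiplier $\exp(-\tau(2\pi k)^{2m})$. Lemma~\ref{lem:speed} with $\chi=1$ and $\varphi=\Gamma^{-1}$ gives
\begin{equation}\label{eq:ek}
\|e_k\|_\Gamma\le C\|e_k\|_{(1/(2B))}\le Ce^{C|k|^{1/2}} .
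\end{equation}
For real-analytic $h$, the Fourier series of $T_\tau h$ may therefore be differentiated in $\tau$ term by term in the norm $\|\cdot\|_\Gamma$. By \eqref{eq:garding} and Gr\"onwall's inequality, $\|T_\tau h\|_\Gamma\le e^{C\tau}\|h\|_\Gamma$. Real-analytic functions are dense for $\|\cdot\|_\Gamma$, so this bound holds for all $h$. For $\tau\le1$ and smooth $h$, it follows that
\[
\|h-T_\tau h\|_\Gamma\le\int_0^\tau\|T_sh^{(2m)}\|_\Gamma\,ds\le C\tau\|h^{(2m)}\|_\Gamma .
\]

Now take $\tau=d^{2-2m}$, and let $\Pi_d$ be the projection onto $\mathcal G_d$. For $|k|>d$ we have $\tau(2\pi k)^{2m}\ge k^2$. By \eqref{eq:ek},
\[
\|(I-\Pi_d)T_\tau h\|_\Gamma\le C\|h\|\sum_{|k|>d}e^{-k^2+C|k|^{1/2}}\le C\tau\|h\|_\Gamma .
\]
Thus $S_d=(1+C_0\tau)^{-1}\Pi_dT_\tau$ contracts every norm $\|\cdot\|_\Gamma$ if $C_0$ is large enough, and it satisfies the second assertion. The first assertion follows by duality.
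\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:thm2}

Fix $\gamma$ with $\dot\gamma(t)\in J_t$ for all $t$, and write $v=v(\gamma)>0$. Each step below holds for almost every $w$. From Step 3 on, constants may depend on $f=w\circ\gamma$. Let $\Phi$ be the standard normal distribution function and $\bPhi=1-\Phi$.

\medskip\noindent\textbf{Step 1: derivatives of $w$.}
Write $\lambda(x)=\lambda_{\lfloor x\rfloor}$ and let $b>1$. Every integer $j\in[x/b,x]$ satisfies $\lambda(j)/\lambda(j/b)\ge\lambda(x)/\lambda(x/b^2)$. Since $\rho=1$, summing over these $j$ gives $\lambda(x)/\lambda(x/b^2)=O(1/x)$. Multiplying $r$ such ratios, with $b^{2r}=a$, gives $\lambda(x)/\lambda(x/a)=O(x^{-r})$ for all $a>1$ and all integers $r\ge1$. Hence almost every $w$ is smooth and
\begin{equation}\label{eq:wsmooth}
\|w^{(i)}\|_{(a)}<\infty\qquad\text{for all }i\ge0\text{ and }a>1 .
\end{equation}

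\medskip\noindent\textbf{Step 2: the strict inequality.}
We test the depth against high derivatives at a single point. Let $\varsigma_i^2=\sum_k(2\pi k)^{2i}\lambda_{|k|}$, the variance of $W^{(i)}(t)$ at any $t$. We first show that
\begin{equation}\label{eq:growth}
\varsigma_i\ge c\,i^2\varsigma_{i-1},\qquad i\ge2 .
\end{equation}
We have $\varsigma_i^2/\varsigma_{i-1}^2=\sum_{k\ge1}(2\pi k)^2p_k$, where the probabilities $p_k$ are proportional to $k^{2i-2}\lambda_k$. By Assumption~\ref{as:est}, $p_{2k}/p_k\ge4^{i-1}e^{-C\sqrt k}$. This is at least $2$ for $k\le c_1i^2$, where $c_1>0$ is a small constant. These $k$ therefore carry mass at most $1/2$, and \eqref{eq:growth} follows.

Let $\ell_n(h)=(h\circ\gamma^{-1})^{(n)}(t_0)$ and $Y=\log\dot\Theta(t_0)$. The variable $Y$ is bounded, and $\PP[Y>0]=2v$ by \eqref{eq:v}. By \eqref{eq:growth}, $\varsigma_i\le c^{i-n}(i!/n!)^2\varsigma_n$ for $1\le i\le n$. Given $\Gamma$, the variable $\ell_n(X)=(W\circ\Theta)^{(n)}(t_0)$ is centered normal. By \eqref{eq:faa}, its standard deviation is at most
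\[
\sum_{i=1}^n\binom ni\frac{n!}{i!}e^{iY}R^{n-i}\varsigma_i
\le e^{nY}\varsigma_n\sum_{i=1}^n\frac{(Re^{-Y}/c)^{n-i}}{(n-i)!}\le C_1e^{nY}\varsigma_n .
\]

As functions of $w$, the variables $\xi_n=\ell_n(f)/\varsigma_n=w^{(n)}(t_0)/\varsigma_n$ are jointly normal with unit variance. The coefficient of each fixed score in $\xi_n$ tends to zero. By Gram--Schmidt, a subsequence of $(\xi_n)$ is within summable $L^2$ distance of an i.i.d.\ standard normal sequence. Hence, for almost every $w$, we have $|\xi_n|\ge eC_1$ for infinitely many $n$.

On smooth functions, $\ell_n$ is the pointwise limit of the continuous functionals $\ell_n\circ\Pi_d$. By Fatou's lemma, $\pm\ell_n$ may be used as directions to bound \eqref{eq:depth} from above. For the indices $n$ just found,
\[
D(f)-v\le\EE\big[\bPhi(e^{1-nY})-\tfrac12\,1\{Y>0\}\big].
\]
The integrand is negative when $Y>0$. It is at most $\bPhi(1)-1/2<-1/3$ when $0<Y\le1/n$, and at most $\bPhi(e^{n|Y|})$ when $Y\le0$. By Assumption~\ref{as:phase}, the density of $Y$ is continuous near zero, with value $p_Y>0$ at zero. Therefore $n$ times the right side has limit superior at most
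\[
p_Y\Big(-\frac13+\int_0^\infty\bPhi(e^x)\,dx\Big).
\]
The integral is at most $\int_1^\infty\bPhi(y)\,dy<0.1$, so this is negative. Hence $D(f)<v$. Theorem~\ref{thm:threshold} gives $D(f)>0$, and \eqref{eq:strict} is proved.

\medskip\noindent\textbf{Step 3: nearly optimal directions.}
Put $\Psi(g)=\PP[\ip Xg\ge1]=\EE\,\bPhi(1/\sigma_\Gamma(g))$. A direction with $\ip fg\le0$ gives probability at least $1/2$ in \eqref{eq:depth}. Hence $D(f)=\inf\{\Psi(g):\ip fg=1\}$. Let
\[
\mathcal M(\delta)=\{g\in\mathcal F:\ \ip fg=1,\ \Psi(g)\le D(f)+\delta\}.
\]
By Step 2, we can choose $\delta_0>0$ and $p',p$ with $2(D(f)+\delta_0)<p'<p<2v$. Apply Lemma~\ref{lem:pieces} with this $p$. For a large constant $M$, every $g\in\mathcal M(\delta_0)$ satisfies
\begin{equation}\label{eq:tight}
\PP[\sigma_\Gamma(g)>M]\le\Psi(g)/\bPhi(1/M)\le p' .
\end{equation}
Combine this with \eqref{eq:dom}, first for general $u$ and then for $u=w$. For all $g\in\mathcal M(\delta_0)$,
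\begin{equation}\label{eq:bounded}
|\ip{u\circ\gamma}g|\le C\|u\|_{(a)}\ \text{ for all }u,\qquad\PP[c\le\sigma_\Gamma(g)\le M]\ge p-p' .
\end{equation}

\medskip\noindent\textbf{Step 4: the approximation error.}
Fix $m\ge2$, put $\tau=d^{2-2m}$, and let $f_j=(\chi_jw)\circ\gamma$. The derivative $f_j^{(2m)}$ is a finite sum of terms $(\chi w^{(i)})\circ\gamma$, where $\chi$ is Gevrey and supported in $\operatorname{supp}\chi_j$. By \eqref{eq:pieces}, \eqref{eq:wsmooth} and Lemma~\ref{lem:smooth}, we have $\|f_j-S_df_j\|_\Gamma\le C\tau$ on $A_j$.

Let $g\in\mathcal M(\delta_0)$. By \eqref{eq:tight}, each $A_j$ contains a realization with $\sigma_\Gamma(g)\le M$. Thus $|\ip{f_j-S_df_j}g|\le CM\tau$, and summing over $j$ gives
\begin{equation}\label{eq:norming}
|1-\ip f{S_dg}|\le C\tau .
\end{equation}
We also have
\begin{equation}\label{eq:scale}
|\bPhi(sy)-\bPhi(y)|\le|s-1|\qquad\text{for }y>0\text{ and }|s-1|\le1/2.
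\end{equation}
Since $\sigma_\Gamma(S_dg)\le\sigma_\Gamma(g)$, it follows for large $d$ that
\[
D_d(f)\le\Psi(S_dg)+C\tau\le\Psi(g)+C\tau .
\]
Taking the infimum over $g$ gives $D_d(f)-D(f)\le Cd^{2-2m}$, and $m$ is arbitrary.

\medskip\noindent\textbf{Step 5: convergence of minimizing directions, and absence of ties.}
The sets $\{D\ge\alpha\}$ are convex. So the restriction of $D$ to any line is unimodal, and hence differentiable almost everywhere. The scores are independent and have densities. Therefore, for almost every $w$, the derivative
\[
\partial_k=\frac d{ds}D\big(f+s\,\phi_k\circ\gamma\big)\Big|_{s=0}
\]
exists for every $k$.

Let $g_n\in\mathcal M(\delta_n)$ with $\delta_n\to0$. Put $y_n=1/\sigma_\Gamma(g_n)$ and $\omega_n=\EE[y_n\Phi'(y_n)]$. By \eqref{eq:bounded}, $c\le\omega_n\le1$ for large $n$, and the functionals $L_n(u)=\omega_n\ip{u\circ\gamma}{g_n}$ are uniformly bounded for $\|\cdot\|_{(a)}$. The second derivative of $s\mapsto\bPhi(sy)$ is bounded on $[1/2,3/2]$, uniformly in $y$. Using $g_n$ as a direction, we get for small $|s|$
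\[
D(f+s\,\phi_k\circ\gamma)\le D(f)+\delta_n-sL_n(\phi_k)+Cs^2 .
\]
This holds for both signs of $s$, so every subsequential limit of $L_n(\phi_k)$ equals $-\partial_k$.

Trigonometric polynomials are dense for $\|\cdot\|_{(a)}$. Hence $L_n(u)$ converges whenever $\|u\|_{(a)}<\infty$. The choice $u=w$ shows that $\omega_n$ has a positive limit, so the $\partial_k$ cannot all vanish. The choice $u=\phi_k\circ\gamma^{-1}$ then shows that
\begin{equation}\label{eq:coef}
\ip{\phi_k}{g_n}\text{ converges for every $k$, whenever $g_n\in\mathcal M(\delta_n)$ and $\delta_n\to0$.}
\end{equation}

Finally, fix $\alpha$. On any line, the set $\{D=\alpha\}$ has only countably many isolated points. At its other points, the derivative along the line is zero if it exists. Thus all $\partial_k$ vanish for almost every $w$ with $D(w\circ\gamma)=\alpha$. By the previous paragraph, such $w$ form a null set. Integrating over $\gamma$ gives $\PP[D(X)=\alpha]=0$. \qed

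\section{Proof of Theorem~\ref{thm:clt}}\label{app:thm3}

Fix a curve $f$ for which all steps of Appendix~\ref{app:thm2} hold. Let $P$ be the law of $X$, let $P_n$ be the empirical measure, and let $\mathbb G_n=\sqrt n(P_n-P)$. Put
\[
E_g=\{h\in\mathcal F:|\ip hg|\ge1\},\qquad\text{so that}\qquad P(E_g)=2\Psi(g).
\]

\noindent\textbf{Step 1: stability.}
Take $m=7$ in Lemma~\ref{lem:smooth}, so that $\tau=d^{-12}$. We claim that for $\delta\le\delta_0$, $g\in\mathcal M(\delta)$ and $d\ge1$,
\begin{equation}\label{eq:stable}
P(E_g\,\triangle\,E_{S_dg})\le C(\delta^{1/3}+d^{-4}).
\end{equation}
It suffices to consider large $d$. Write $g'=S_dg$ and $\bar g=(g+g')/2$. By \eqref{eq:norming} and \eqref{eq:scale}, both $\Psi(g')$ and $\Psi(\bar g)$ are at least $D(f)-C\tau$.

Put $y=1/\sigma_\Gamma(g)$ and $r=\sigma_\Gamma(g-g')/\sigma_\Gamma(g)\in[0,2]$. Since $\sigma_\Gamma(g')\le\sigma_\Gamma(g)$, the parallelogram law gives $\sigma_\Gamma(\bar g)^2\le(1-r^2/4)\,\sigma_\Gamma(g)^2$. With $\zeta(y)=y\Phi'(y)/(1+y^2)$, we obtain
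\begin{equation}\label{eq:gain}
\delta+C\tau\ge\Psi(g)-\Psi(\bar g)\ge\EE\big[\bPhi(y)-\bPhi(y+yr^2/8)\big]\ge c\,\EE[r^2\zeta(y)] .
\end{equation}
The last inequality holds because $\Phi'\ge\Phi'(y)/e$ on the interval from $y$ to $y+yr^2/(8+8y^2)$.

Let $U$ be the conditional probability, given $\Gamma$, that $X\in E_{g'}\setminus E_g$. The conditions $X\notin E_g$ and $X\in E_{g'}$ give
\[
U\le\min\{y,\,2\bPhi(y)\}\le C\zeta(y).
\]
We also have $U\le Cr$. Indeed, given $\Gamma$, we may write $y\ip Xg=N$ and $y\ip X{g'}=(1+\alpha)N+\beta N'$, where $N,N'$ are independent standard normal and $\alpha^2+\beta^2=r^2$. For $r\le1/4$, symmetry and \eqref{eq:scale} give
\[
U\le2\,\EE_{N'}\Big|\Phi(y)-\Phi\Big(\frac{y-\beta N'}{1+\alpha}\Big)\Big|\le Cr,
\]
and for $r>1/4$ the bound is trivial.

Thus $U^3\le Cr^2\zeta(y)$. By Jensen's inequality and \eqref{eq:gain}, $P(E_{g'}\setminus E_g)\le C(\delta+\tau)^{1/3}$. Finally,
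\[
P(E_g\setminus E_{g'})=P(E_{g'}\setminus E_g)+2\Psi(g)-2\Psi(g'),
\]
and $\Psi(g)-\Psi(g')\le\delta+C\tau$. This proves \eqref{eq:stable}.

\medskip\noindent\textbf{Step 2: the limiting set.}
Let $g_n\in\mathcal M(\delta_n)$ with $\delta_n\to0$. By \eqref{eq:coef}, $S_dg_n$ converges in $\mathcal G_d$ for each fixed $d$. Since $\PP[|\ip Xg|=1]=0$ for every $g$, the sets $E_{S_dg_n}$ converge in the metric $P(\cdot\,\triangle\,\cdot)$. By \eqref{eq:stable}, the sets $E_{g_n}$ then form a Cauchy sequence. Interlacing two sequences shows that the limit $E^*$ does not depend on $(g_n)$. Hence
\begin{equation}\label{eq:unique}
P(E^*)=2D(f),\qquad\lim_{\delta\downarrow0}\ \sup_{g\in\mathcal M(\delta)}P(E_g\,\triangle\,E^*)=0 .
\end{equation}

\medskip\noindent\textbf{Step 3: localization.}
We use a standard maximal inequality. If a suitably measurable class $\mathcal C$ of sets has VC dimension at most $V$, and $P(E)\le x\le1$ for all $E\in\mathcal C$, then
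\begin{equation}\label{eq:max}
\EE\sup_{E\in\mathcal C}|\mathbb G_n(E)|\le C\Big(\sqrt{Vx\log(e/x)}+\frac{V\log(e/x)}{\sqrt n}\Big),
\end{equation}
where $C$ is universal. This is Corollary~5.1 of \citet{cck}, combined with the covering bound for VC classes \citep[Theorem~2.6.4]{vw}. The sets $E_g\setminus E_{g'}$ with $g,g'\in\mathcal G_d$ are a fixed Boolean combination of four halfspaces in $\mathbb R^{2d+1}$. So \eqref{eq:max} applies to them with $V\le Cd$.

For large $n$ we have $\Pi_{d_n}f\ne0$. In the symmetrized sample, a direction with $\ip fg\le0$ gives a proportion of at least $1/2$. Therefore
\[
\hat D_n(f)=\tfrac12\min\{P_n(E_g):\ g\in\mathcal G_{d_n},\ \ip fg=1\}.
\]
Let $\hat g_n$ attain the minimum. Put $\delta_n=(d_n/n)^{1/2}\log n$ and $\mathcal M_n=\mathcal G_{d_n}\cap\mathcal M(\delta_n)$. By Theorem~\ref{thm:approx}, for large $n$ there is a non-random $g_n\in\mathcal G_{d_n}\cap\mathcal M(1/n)$.

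By \eqref{eq:max} with $x=1$, we have $\sup_{g\in\mathcal G_{d_n}}|P_n(E_g)-P(E_g)|=O_P((d_n/n)^{1/2})$. Hence $\hat g_n\in\mathcal M_n$ with probability tending to one. Moreover, $P(E_{\hat g_n})\ge2D(f)$ and $P(E_{g_n})\le2D(f)+2/n$, so
\begin{equation}\label{eq:sandwich}
\mathbb G_n(E_{\hat g_n})\le2\sqrt n\,\big(\hat D_n(f)-D(f)\big)\le\mathbb G_n(E_{g_n})+2n^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: chaining.}
Fix $j_0\ge1$, and let $j_n=\lfloor\log_2d_n\rfloor$. For $g\in\mathcal M_n$, consider the chain
\[
g,\quad S_{2^{j_n}}g,\quad S_{2^{j_n-1}}g,\quad\dots,\quad S_{2^{j_0}}g .
\]
The link ending at $S_{2^j}g$ joins two elements of $\mathcal G_{2^{j+1}}$. By \eqref{eq:stable}, the two corresponding sets differ by a set of probability at most $C(\delta_n^{1/3}+2^{-4j})$. Applying \eqref{eq:max} to each link and summing over $j$, we get
\[
\EE\sup_{g\in\mathcal M_n}\big|\mathbb G_n(E_g)-\mathbb G_n(E_{S_{2^{j_0}}g})\big|
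\le C\Big(\sum_{j\ge j_0}j^{1/2}2^{-3j/2}+\big(d_n\delta_n^{1/3}\log n\big)^{1/2}+\frac{d_n\log n}{\sqrt n}\Big).
\]
Up to logarithms, $d_n\delta_n^{1/3}$ has order $n^{(7\nu-1)/6}$. Since $\nu<1/7$, the right side is at most $C2^{-j_0}+o(1)$.

By \eqref{eq:stable} and \eqref{eq:unique}, the sets $E_{S_{2^{j_0}}g}$ and $E_{S_{2^{j_0}}g_n}$ differ by a set of probability at most $C2^{-4j_0}+o(1)$, uniformly in $g\in\mathcal M_n$. One more application of \eqref{eq:max} gives
\[
\limsup_{n\to\infty}\ \EE\sup_{g\in\mathcal M_n}|\mathbb G_n(E_g)-\mathbb G_n(E_{g_n})|\le C2^{-j_0}.
\]
As $j_0$ is arbitrary, the left side is zero. By \eqref{eq:unique}, the variance of $\mathbb G_n(E_{g_n})-\mathbb G_n(E^*)$ also tends to zero. Both bounds in \eqref{eq:sandwich} are therefore $\mathbb G_n(E^*)+o_P(1)$, which is the asserted expansion. The central limit theorem gives the limiting variance
\[
\tfrac14\cdot2D(f)\big(1-2D(f)\big)=D(f)\big(\tfrac12-D(f)\big).
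\]
This completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Arribas-Gil and L\'opez-Pintado(2026)]{agl} Arribas-Gil, A. and L\'opez-Pintado, S. (2026). Depth-based estimation for multivariate functional data with phase variability. arXiv:2601.22884.

\bibitem[Brezis and Nirenberg(1983)]{bn} Brezis, H. and Nirenberg, L. (1983). Positive solutions of nonlinear elliptic equations involving critical Sobolev exponents. \emph{Comm. Pure Appl. Math.} 36, 437--477.

\bibitem[Chakraborty and Chaudhuri(2014)]{cc} Chakraborty, A. and Chaudhuri, P. (2014). On data depth in infinite dimensional spaces. \emph{Ann. Inst. Statist. Math.} 66, 303--324.

\bibitem[Chernozhukov et~al.(2014)]{cck} Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42, 1564--1597.

\bibitem[Clerc and Mallat(2003)]{cm} Clerc, M. and Mallat, S. (2003). Estimating deformations of stationary processes. \emph{Ann. Statist.} 31, 1772--1821.

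\bibitem[Cuesta-Albertos and Nieto-Reyes(2008)]{can} Cuesta-Albertos, J.~A. and Nieto-Reyes, A. (2008). The random Tukey depth. \emph{Comput. Statist. Data Anal.} 52, 4979--4988.

\bibitem[Dutta et~al.(2011)]{dutta} Dutta, S., Ghosh, A.~K. and Chaudhuri, P. (2011). Some intriguing properties of Tukey's half-space depth. \emph{Bernoulli} 17, 1420--1434.

\bibitem[Harris et~al.(2021)]{harris} Harris, T., Tucker, J.~D., Li, B. and Shand, L. (2021). Elastic depths for detecting shape anomalies in functional data. \emph{Technometrics} 63, 466--476.

\bibitem[Kuelbs and Zinn(2013)]{kz13} Kuelbs, J. and Zinn, J. (2013). Concerns with functional depth. arXiv:1310.0045.

\bibitem[Kuelbs and Zinn(2015)]{kz15} Kuelbs, J. and Zinn, J. (2015). Half-region depth for stochastic processes. \emph{J. Multivariate Anal.} 142, 86--105.

\bibitem[Kwapie\'n and Smole\'nski(1982)]{ks} Kwapie\'n, S. and Smole\'nski, W. (1982). On the nuclearity of a dual space with the convergence in probability topology. \emph{Z. Wahrsch. Verw. Gebiete} 59, 197--201.

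\bibitem[Luki\'c and Beder(2001)]{lb} Luki\'c, M.~N. and Beder, J.~H. (2001). Stochastic processes with sample paths in reproducing kernel Hilbert spaces. \emph{Trans. Amer. Math. Soc.} 353, 3945--3969.

\bibitem[Mass\'e(2004)]{masse} Mass\'e, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. \emph{Bernoulli} 10, 397--419.

\bibitem[Mosler and Polyakova(2012)]{mp} Mosler, K. and Polyakova, Y. (2012). General notions of depth for functional data. arXiv:1208.1981.

\bibitem[Rodino(1993)]{rodino} Rodino, L. (1993). \emph{Linear Partial Differential Operators in Gevrey Spaces}. World Scientific.

\bibitem[Tien and Tarieladze(2001)]{tt} Tien, N.~D. and Tarieladze, V. (2001). Probability measures with big kernels. \emph{Georgian Math. J.} 8, 333--346.

\bibitem[Tucker et~al.(2013)]{tucker} Tucker, J.~D., Wu, W. and Srivastava, A. (2013). Generative models for functional data using phase and amplitude separation. \emph{Comput. Statist. Data Anal.} 61, 50--66.

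\bibitem[Tukey(1975)]{tukey} Tukey, J.~W. (1975). Mathematics and the picturing of data. \emph{Proc. International Congress of Mathematicians (Vancouver, 1974)}, Vol.~2, 523--531.

\bibitem[van der Vaart and Wellner(1996)]{vw} van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\bibitem[Yeon et~al.(2025)]{yeon} Yeon, H., Dai, X. and L\'opez-Pintado, S. (2025). Regularized halfspace depth for functional data. \emph{J. R. Stat. Soc. Ser. B} 87, 1553--1575.

\bibitem[Zhao et~al.(2019)]{zhao} Zhao, W., Xu, Z., Yang, Y. and Wu, W. (2019). Model-based statistical depth with applications to functional data. arXiv:1909.12412.

\end{thebibliography}

\end{document}
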